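# Online Convex Optimization with Non-Convex Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contaminated online convex optimization, all but $k$ of the $T$ losses belong to a benign class. Existing analyses require the $k$ exceptions to be convex as well. We allow them to be arbitrary continuously differentiable Lipschitz functions, while the other losses are convex or strongly convex. For a ball of fixed dimension $d$, an oblivious adversary and known parameters, we determine the minimax regret up to polylogarithmic factors under three kinds of feedback. With one gradient per round and convex clean losses, it is $\sqrt T+k^{1-2/d_1}T^{1/d_1}$, where $d_1=\max\{3,d\}$. This can be polynomially larger than the sum of the separate minimax regrets of the clean and contaminated rounds. Telling the learner afterwards whether each round was contaminated does not change the rate for $d\le3$. For every $d\ge4$, it improves the rate polynomially in a range of $k$. With full information, our bounds are also tight in the dimension.

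## 1 Introduction

In online convex optimization (OCO), a learner repeatedly chooses a point and then suffers a convex loss. One gradient per round suffices for regret $O(\sqrt T)$ [Zinkevich, 2003], and for $O(\lambda^{-1}\log T)$ when every loss is $\lambda$-strongly convex [Hazan et al., 2007].

Kamijima and Ito [2024] asked what remains of such a guarantee when its assumption fails in $k$ rounds. They proved a lower bound $\Omega(g_1(T)+g_2(k))$, where $g_1$ and $g_2$ are the rates of the clean class and of the contaminating class. For strongly convex losses contaminated by convex ones, this is $\Omega(\log T+\sqrt k)$. They matched it when the learner is told the class of each past loss, and came within a factor $\sqrt{\log T}$ using gradients alone. In that setting, the two costs essentially add, and class information is worth little.

Their upper bounds need the contaminated losses to be convex, because convexity is what lets one gradient bound a loss everywhere. For non-convex exceptions, the usual analysis gives only an additive $O(k)$. Can this be improved? Do the two costs still add? Does class information matter? We answer these three questions for convex and strongly convex clean losses.

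**Table 1.** Minimax regret under $k$ non-convex rounds, up to polylogarithmic factors (Theorem 3.3). Here $d_1=\max\{3,d\}$ and $d_2=\max\{3,(d+3)/2\}$. The first two rows hide constants depending on $d$. The last column assumes $\max\{k/T,T^{-1/2}\}\le\lambda\le1/26$.

| Feedback | Convex | $\lambda$-strongly convex |
|---|---|---|
| Gradient | $\sqrt T+k^{1-2/d_1}T^{1/d_1}$ | $\lambda^{-1}+k^{1-1/d_1}\lambda^{-1/d_1}$ |
| Gradient and class label | $\sqrt T+k^{1-1/d_1}+k^{1-2/d_2}T^{1/d_2}$ | $\lambda^{-1}+k^{1-1/d_1}+k^{1-1/d_2}\lambda^{-1/d_2}$ |
| Full information | $\sqrt T+\min\{k,\sqrt{dk}\}$ | $\lambda^{-1}+\sqrt{k/\lambda}+\min\{k,\sqrt{dk}\}$ |

### 1.1 Our Contribution

We prove upper and lower bounds for every entry of Table 1. For fixed $d$, and up to logarithms, they have the following consequences.

(i) **The cost of contamination is sublinear.** Given $k$ and $\lambda$, an explicit one-gradient algorithm improves polynomially on the additive $O(k)$ whenever $k$ is polynomially larger than the clean regret.

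(ii) **The costs do not add.** Take convex clean losses, $d=1$ and $k=T^{3/4}$. With gradient feedback, the clean rounds alone and the contaminated rounds alone each have minimax regret $\sqrt T$. Interleaved, they have minimax regret $T^{7/12}$, with or without labels.

(iii) **Labels matter exactly from dimension four.** They do not change the rate when $d\le3$. When $d\ge4$, the clean losses are convex and $k=T^a$ with $1/2<a<1$, they reduce the exponent of $T$.

The main difficulty is exploration. The learner must search for the effects of $k$ non-convex rounds, but it pays for the search in all $T$ rounds. Our algorithm explores along the conditional means of its own distribution over a hierarchy of cells. By Jensen's inequality, this adds no expected loss in a convex round. With labels, we use a hierarchy adapted to the expected clean loss, so the clean rounds need only be resolved at scale $\sqrt\varepsilon$ to reach accuracy $\varepsilon$.

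## 2 Related Work

The model and the question about class information come from Kamijima and Ito [2024]. Bartlett et al. [2007] adapt to observed per-round curvature. Asgari [2026] gives a scale-free gradient algorithm with a contamination term of order $\sqrt{k\log T}$. Van Erven et al. [2021] exclude outlier rounds from the regret. All of these works assume convex losses.

With full information, exponential weights handles non-convex Lipschitz losses [Krichene et al., 2015]. Charikar et al. [2026] obtain rates that improve with cumulative curvature, using an offline optimization oracle. Cesa-Bianchi et al. [2017] use hierarchical loss estimates under other forms of partial feedback.

We borrow several techniques.

- Section 4 uses the usual averaging argument for bandit lower bounds [Auer et al., 2002].
- Section 5 uses log-barriers with separate adaptive learning rates [Wei and Luo, 2018; Ito, 2021] and bonuses that compensate rarely sampled base learners [Luo et al., 2022]. Its last step cancels a distance term against curvature, as in Wang et al. [2020] and Kamijima and Ito [2024].
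- Section 6 uses minimax duality [Abernethy et al., 2009; Bubeck et al., 2015] and the information ratio [Russo and Van Roy, 2016]. Its grid is a functional version of Dudley's [1974] approximation of convex bodies. Its full-information proof separates a linear term from a remainder, as in Carmon et al. [2024].

## 3 Problem Setting

### 3.1 OCO Framework and Assumptions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $D$. The losses $f_1,\dots,f_T$ are fixed in advance. They are continuously differentiable near $\mathcal X$, with $\|\nabla f_t\|\le G$ on $\mathcal X$. A randomized learner chooses $x_t\in\mathcal X$, and its regret is
$$R_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

We normalize $G=D=1$. For general $G$ and $D$, replace $\lambda$ by $\lambda D/G$ and multiply the regret by $GD$. Throughout, $T\ge2$, $1\le k\le T$ and $0\le\lambda\le1$. The symbols $\lesssim$, $O_d$, $\Omega_d$ and the constant $C$ allow dependence on $d$ only. We write $\mathbb E_t$ for expectation given the rounds before $t$.

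We use the standard inequality for projected gradient descent. If $y_{t+1}=\Pi(y_t-s_tg_t)$ on a closed convex set containing $u$, then for any $s_0\in(0,\infty]$,
$$\sum_t\langle g_t,y_t-u\rangle\le\frac{\|y_1-u\|^2}{2s_0}+\frac12\sum_t\Big[\Big(\frac1{s_t}-\frac1{s_{t-1}}\Big)\|y_t-u\|^2+s_t\|g_t\|^2\Big].\tag{1}$$

### 3.2 Contaminated Case

Let $\mathcal F_\lambda$ be the class of $\lambda$-strongly convex losses, so $\mathcal F_0$ is the class of convex losses.

**Definition 3.1.** A sequence is *$k$-contaminated* if at most $k$ of its losses lie outside $\mathcal F_\lambda$. These losses need not be convex. We write $V^{\rm grad}$, $V^{\rm lab}$ and $V^{\rm full}$ for the minimax regret over such sequences when the learner knows $T,k,\lambda$ and observes, respectively:

- the gradient $\nabla f_t(x_t)$;
- this gradient and the label $\mathbf 1[f_t\notin\mathcal F_\lambda]$;
- the whole function $f_t$.

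**Example 3.2.** Let $f_t(x)=((1+e^{-\langle a_t,x\rangle})^{-1}-y_t)^2$ on the unit ball, with $y_t\in\{0,1\}$. This loss is convex exactly when $\|a_t\|\le\log2$. The contaminated rounds are those with large features.

With the convention $1/0=\infty$, put
$$R_0=\min\{\sqrt T,1/\lambda\},\qquad n=\min\{T,k/\lambda\},\qquad\Lambda(s)=k^{1-2/s}n^{1/s}.$$
Up to constants, $n$ is the number of rounds whose curvature the contamination can cancel. If $n\ge k^2$, then $k\le R_0$ and $\sqrt n\le R_0$, so $\Lambda(s)\le R_0$ for every $s\ge2$.

**Theorem 3.3.** *Let $\mathcal X$ be a Euclidean ball of diameter $1$, and let $\lambda\le1/26$. Then*
$$\begin{aligned}
V^{\rm grad}&=\tilde\Theta_d\big(R_0+\Lambda(d_1)\big),\\
V^{\rm lab}&=\tilde\Theta_d\big(R_0+k^{1-1/d_1}+\Lambda(d_2)\big),\\
V^{\rm full}&=\tilde\Theta\big(R_0+\sqrt n+\min\{k,\sqrt{dk}\}\big).
\end{aligned}$$
*The tildes hide at most a factor $\log^4T$. The upper bounds hold for every $\mathcal X$ as in Section 3.1 and every $\lambda\le1$.*

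Two of our upper bounds use a more general notion. A sequence has *defect at most $K$ at modulus $\lambda$* if $f_t=c_t+h_t$, where $c_t$ is $\lambda$-strongly convex, $\|\nabla h_t\|\le\chi_t$ and $\sum_t\chi_t\le K$. In that case,
$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2-2\chi_t\|y-x\|.\tag{2}$$

**Lemma 3.4.** *A $k$-contaminated sequence has defect at most $K=2k+(\lambda'-\lambda)T$ at modulus $\lambda'=\max\{\lambda,k/T,T^{-1/2}\}$, with $\chi_t$ determined by $f_t$. For every $s\ge2$,*
$$1/\lambda'\le R_0,\qquad K\le3\max\{k,R_0\},\qquad K^{1-1/s}\lambda'^{-1/s}\le3\max\{R_0,\Lambda(s)\}.$$

The proof is in Appendix A.1.

## 4 Regret Lower Bounds

In this section we work on the unit ball with $G=13$, which changes the regret by a constant factor. The modulus becomes $\lambda_0=13\lambda/2\le1/4$. Set
$$m=\min\{T,\lfloor k/(4\lambda_0)\rfloor\},\qquad p=k/(4m).$$
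Then $k\le m\le n$, $m=\Theta(n)$ and $\lambda_0\le p\le1/4$.

An instance with fewer than $T$ rounds is completed by repeating $\frac{\lambda_0}2\|x-u\|^2$, where $u$ is its comparator. This cannot decrease the regret against $u$.

Fix smooth radial functions $\phi,\psi:\mathbb R^d\to[0,1]$ with gradient norms at most $3$, as follows.

- $\phi(0)=1$, and $\phi(x)=0$ for $\|x\|\ge1/2$.
- $\psi(x)=1$ for $\|x\|\le1/2$, and $\psi(x)=0$ for $\|x\|\ge1$.

Let $\kappa\ge1$ bound $\|\nabla^2\psi\|$. For $w\le1/4$, the unit ball contains $N\ge\max\{4,(4w)^{-d}\}$ disjoint open balls $B_i$ of radius $w$, with centers $a_i$. Put $\phi_i(x)=\phi((x-a_i)/w)$, define $\psi_i$ likewise, and let $\psi_0=0$. The variables $\sigma_t,\sigma_{t,i}$ below are independent uniform signs.

### 4.1 General Lower Bounds

**Proposition 4.1.** *$V^{\rm full}=\Omega(R_0+\sqrt n+\min\{k,\sqrt{dk}\})$. The same bound therefore holds under the other two kinds of feedback.*

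*Proof.* We give one instance for each term. In each, the learner's expected loss is nonnegative.

First, use $\sigma_tx_1+\frac{\lambda_0}2\|x\|^2$ for $\ell=\min\{T,\lfloor1/(4\lambda_0^2)\rfloor\}$ rounds. By Khintchine's inequality, the better of $\pm e_1$ has expected loss at most $-\sqrt{\ell/2}+\sqrt\ell/4=-\Omega(R_0)$.

Second, use $\sigma_tx_1+(p-b_t)\|x\|^2$ with independent $b_t\sim\mathrm{Ber}(p)$. Stop after round $m$ or after the $k$-th round with $b_t=1$, whichever comes first. By Markov's inequality, all $m$ rounds occur with probability at least $3/4$. The stopped sum of $p-b_t$ has mean zero, so the better of $\pm e_1$ has expected loss $-\Omega(\sqrt m)$.

Third, take $w=1/8$, so that $N\ge2^d$, and use $w\sum_i\sigma_{t,i}\phi_i$ for $k$ rounds. Apply the standard estimate $\mathbb E\max_{i\le N}\sum_{t\le k}\sigma_{t,i}=\Omega(\min\{k,\sqrt{k\log N}\})$. ∎

### 4.2 Lower Bounds for Gradient Feedback

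The contamination will create $N$ wells, one of which is slightly deeper. The extra depth affects the gradient only on a ring around that well, where playing is costly.

Let $0<\delta\le w\le1/4$ and $\rho\in[p,1/2]$. Draw $b_t\sim\mathrm{Ber}(p)$ and $b'_t\sim\mathrm{Ber}(\rho)$ independently. If $b'_t=0$, let $\xi_t$ be uniform on the ball of radius $4$. Otherwise, let it have density proportional to $(1-\|\xi\|)_+$. For $t\le m$, instance $i\in\{0,\dots,N\}$ has losses
$$f_t(x)=\langle\xi_t,x\rangle+(p-b_t)\|x\|^2-b_tw\sum_{j=1}^N\phi_j(x)-b'_t\frac p\rho\,\delta\,\psi_i(x).\tag{3}$$
Their gradient norms are at most $12$. Their mean is $-pw\sum_j\phi_j-p\delta\psi_i$, which is minimized at $a_i$, or at $a_1$ when $i=0$. Let $\Delta_i\in[0,2pw]$ be this mean minus its minimum, and put $\bar R_i=\mathbb E_i\sum_{t\le m}\Delta_i(x_t)$.

**Lemma 4.2.** *Suppose $\delta^3w^{d-3}\le16m/k^2$. Every learner that observes $\nabla f_t(x_t)$ and $b_t$ has $\max_i\bar R_i=\Omega_d(k\delta)$.*

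*Proof.* The observation is equivalent to $b_t$ together with the independent vector $\xi_t-b'_t(p/\rho)\delta\nabla\psi_i(x_t)$. The shift has norm at most $3$. Hence the density of this vector is supported on the ball of radius $4$, where it is $\Omega_d(1)$.

The densities in instances $0$ and $i$ differ pointwise by $O_d(p\delta/w)$. They coincide unless $x_t$ lies in the ring $A_i=\{x:w/2\le\|x-a_i\|<w\}$. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence and apply the chain rule. Since $\Delta_0=pw$ on every ring, the laws $P_i$ of the interaction satisfy
$$\frac1N\sum_{i=1}^N\mathrm{KL}(P_0\|P_i)\lesssim w^d\Big(\frac{p\delta}w\Big)^2\frac{\bar R_0}{pw}=p^2m\,\delta^3w^{d-3}\frac{\bar R_0}{pm\delta}\le\frac{\bar R_0}{pm\delta}.$$

So either $\bar R_0=\Omega_d(pm\delta)$, or this average is at most $1/8$. In the second case, Pinsker's inequality gives
$$\frac1N\sum_{i=1}^N\mathbb E_i\,\#\{t\le m:x_t\in B_i\}\le\frac mN+\frac m4\le\frac m2.$$
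Outside $B_i$ we have $\Delta_i\ge p\delta$, so some $\bar R_i\ge pm\delta/2$. Finally, $pm=k/4$. ∎

**Theorem 4.3.** *$V^{\rm grad}=\Omega_d(R_0+\Lambda(d_1))$ and $V^{\rm lab}=\Omega_d(R_0+k^{1-1/d_1}+\Lambda(d_2))$.*

*Proof.* By Proposition 4.1, we may assume $\theta=m/k^2\le1$. We make two choices of parameters, both satisfying the hypothesis of Lemma 4.2.

*(a) The deep well is hidden in the clean losses.* Take $\rho=1/2$.

- If $d\le3$, take $w=1/4$ and $\delta=\theta^{1/3}/(32\kappa)$.
- If $d\ge4$, take $w=\theta^{1/(d+3)}/4$ and $\delta=w^2/(2\kappa)$.

The last term of (3) has Hessian norm at most $2p\kappa\delta/w^2\le p$. Thus $f_t$ is $p$-strongly convex when $b_t=0$. When $b_t=1$, its Hessian is negative definite on the rings. The label therefore equals $b_t$, and $k\delta=\Omega_d(\Lambda(d_2))$.

*(b) The deep well is hidden in the contaminated losses.* For $d\ge4$, take $\rho=p$ and $w=\delta=\theta^{1/d}/4$. A round is clean if $b_t=b'_t=0$, and $k\delta=\Omega_d(\Lambda(d_1))$.

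In both cases, the number of possibly contaminated rounds is binomial with mean at most $k/2$. We stop the instance after the $k$-th such round. By Chebyshev's inequality, this happens with probability at most $2/k$. Whether round $t$ occurs is decided before $f_t$ is drawn. The expected regret is therefore at least
$$\bar R_i-(2/k)\cdot2pwm\ge\bar R_i-1/4.$$
The subtracted constant is absorbed by the lower bound $\Omega(R_0)=\Omega(1)$. This proves the terms $\Lambda(d_2)$ and $\Lambda(d_1)$, since $d_1=d_2$ for $d\le3$.

The term $k^{1-1/d_1}$ remains. For $d\le3$, it is at most $\Lambda(3)$. For $d\ge4$, use (b) with $m=k$ and $p=1/4$. Add $\sigma_t\sin(Mx_1)/M$ to each loss, and reveal $\sigma_t$ afterwards. For large $M$, all $k$ losses are non-convex, so their labels carry no information. Lemma 4.2 applies unchanged and gives $\Omega_d(k^{1-1/d})$. ∎

**Remark 4.4.** Theorem 4.3 also holds if the learner observes $f_t(x_t)$. Loss values are not assumed bounded, so we can add independent Gaussian constants of arbitrarily large variance to the losses.

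## 5 Regret Upper Bounds with Gradient Feedback

In this section, the sequence has defect at most $K$ at a modulus $\lambda\in(0,1]$. Fix $\varepsilon=2^{-J}\in[1/(4T),1/2]$.

We build a tree with root $\mathcal X$. For $1\le j\le J$, level $V_j$ has one node for each closed grid cube of side $2^{-j}/\sqrt d$ that meets $\mathcal X$. We identify a node with the intersection of its cube and $\mathcal X$, and write $v^-$ for its parent. A node at level $j$ is convex and has diameter at most $2^{-j}$. At most $O_d(2^{id})$ nodes of $V_j$ lie within distance $2^{i-j}$ of a point. Hence, for $x\in\mathcal X$,
$$\sum_{v\in V_j}\frac1{1+4^j\operatorname{dist}(x,v)^2}\lesssim\sum_{i=0}^j2^{i(d-2)}\lesssim2^{j(d_1-2)}.\tag{4}$$
For a distribution $\pi$ on the leaves, $\pi(v)$ denotes the mass below $v$. Unrestricted sums over $v$ exclude the root.

---

**Algorithm 1: Exploration along conditional means**

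Set $w_j=2^j\varepsilon/4$ for $0\le j\le J$, $w_*=1-\sum_jw_j\ge1/2$ and $\beta=\varepsilon\lambda/32$. Choose $z\in\mathcal X$. For each leaf, choose $y_1(v)\in v$ and set $s_0(v)=\varepsilon$. For $v\in V_j$, set $a_1(v)=20\cdot4^{-j}/\varepsilon$.

For $t=1,\dots,T$, writing $g_t=\nabla f_t(x_t)$:

1. Let $\pi_t$ minimize $\sum_v\big[\pi(v)\sum_{\tau<t}\ell_\tau(v)-a_t(v)\log\pi(v)\big]$.
2. For each node $v$, let $\mu_t(v)$ be the $\pi_t$-weighted mean of the points $y_t$ of the leaves below $v$. For each leaf, set
$$\frac1{s_t(v)}=\frac1{s_{t-1}(v)}+\beta\Big(1+\frac{\operatorname{dist}(\mu_t(\mathcal X),v)^2}{\varepsilon^2}\Big).$$
3. Draw a leaf from $\pi_t$. Let $v_0,\dots,v_J$ be the path to it from the root, and put $Y_t=y_t(v_J)$.
4. Independently draw a mode with probabilities $w_*,w_0,\dots,w_J$.
   - **Mode $*$.** Play $x_t=Y_t$. Set $y_{t+1}(v_J)=\Pi_{v_J}\big(Y_t-s_t(v_J)g_t/(w_*\pi_t(v_J))\big)$.
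   - **Mode $j\ge1$.** Play a uniform point of the segment $[\mu_t(v_{j-1}),\mu_t(v_j)]$. Set $\zeta_t(v_j)=\langle g_t,\mu_t(v_j)-\mu_t(v_{j-1})\rangle/w_j$.
   - **Mode $0$.** Play $x_t=(Y_t+z)/2$. If this is the $i$-th use of mode $0$, set $z\leftarrow\Pi_{\mathcal X}(z-2g_t/(\lambda i))$.
5. All other points are unchanged, and all other $\zeta_t(v)$ are zero. With $s_t(v)=0$ for non-leaves, set
$$\xi_t(v)=\zeta_t(v)-2s_t(v),\qquad\ell_t(v)=\frac{\xi_t(v)}{\pi_t(v)},\qquad a_{t+1}(v)^2=a_t(v)^2+\xi_t(v)^2.$$

---

Mode $*$ optimizes inside a leaf. Modes $1,\dots,J$ estimate loss differences between leaves. Mode $0$ turns strong convexity into a negative term in the regret.

We prepare two lemmas. The first is a standard log-barrier estimate, proved in Appendix A.2.

**Lemma 5.1.** *For every distribution $\pi$ on the leaves with full support,*
$$\sum_t\sum_v\ell_t(v)(\pi_t(v)-\pi(v))\le\sum_va_{T+1}(v)\Big(3+\log\frac1{\pi(v)}\Big).$$

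Fix $u\in\mathcal X$, and define
$$\Phi=\mathbb E\sum_t(f_t(Y_t)-f_t(u)),\qquad W=\mathbb E\sum_t\|Y_t-u\|^2.$$

**Lemma 5.2.** $\Phi\le2\varepsilon K+\beta W+O_d(\varepsilon^{2-d_1}\beta^{-1}\log^4T)$.

*Proof.* Let $v^*$ be a leaf containing $u$, and write $y_t=y_t(v^*)$. Put
$$B=\mathbb E\sum_t\frac{s_t(v^*)}{\pi_t(v^*)},\qquad S=\mathbb E\sum_t\sum_{v\in V_J}s_t(v).$$

*Regret inside the leaf.* The update of $y_t$ uses an unbiased estimate of $\nabla f_t(y_t)$ with second moment at most $2/\pi_t(v^*)$. We have $\|y_t-u\|\le\varepsilon$ and $\operatorname{dist}(\mu_t(\mathcal X),v^*)^2\le\mathbb E_t\|Y_t-u\|^2$. Therefore
$$\Big(\frac1{s_t(v^*)}-\frac1{s_{t-1}(v^*)}\Big)\|y_t-u\|^2\le\beta\|y_t-u\|^2+\beta\,\mathbb E_t\|Y_t-u\|^2.$$
Since $\beta\le\lambda$, inequalities (1) and (2) give
$$\mathbb E\sum_t(f_t(y_t)-f_t(u))\le1+2\varepsilon K+\tfrac\beta2W+B.\tag{5}$$

*Regret in choosing the leaf.* By the fundamental theorem of calculus,
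$$\mathbb E_t\zeta_t(v)/\pi_t(v)=f_t(\mu_t(v))-f_t(\mu_t(v^-)).$$
So the sum of $\mathbb E_t\ell_t$ along the path to a leaf $v$ is $f_t(y_t(v))-f_t(\mu_t(\mathcal X))-2s_t(v)/\pi_t(v)$. Apply Lemma 5.1 to the mixture of the point mass at $v^*$ and the uniform distribution, with weights $1-1/T$ and $1/T$. This gives
$$\mathbb E\sum_t(f_t(Y_t)-f_t(y_t))\le1+2S-B+C\log T\sum_v\mathbb E\,a_{T+1}(v).\tag{6}$$
By the triangle inequality,
$$a_{T+1}(v)\le a_1(v)+2\sum_ts_t(v)+\Big(\sum_t\zeta_t(v)^2\Big)^{1/2}.$$
We sum these three terms over $v$ in turn.

First, $|V_j|\lesssim2^{jd}$ gives $\sum_va_1(v)\lesssim\varepsilon^{1-d_1}\le\varepsilon^{2-d_1}/\beta$.

Second, let $\bar\mu_t$ be the average of $\mu_1(\mathcal X),\dots,\mu_t(\mathcal X)$. Squared distance to a leaf is convex, so $1/s_t(v)\ge\beta t(1+4^J\operatorname{dist}(\bar\mu_t,v)^2)$. By (4), $S\lesssim\varepsilon^{2-d_1}\beta^{-1}\log T$.

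Third, put $Q_v=\mathbb E\sum_t\pi_t(v)\|\mu_t(v)-\mu_t(v^-)\|^2$. For $v\in V_j$, we have $\mathbb E\sum_t\zeta_t(v)^2\le Q_v/w_j$. Given the past, $\mu_t(v_0),\dots,\mu_t(v_J)=Y_t$ is a martingale. Each increment has second moment at most the variance of $Y_t$, so $\sum_{v\in V_j}Q_v\le W$.

Moreover, the $j$-th increment has norm at most $2^{1-j}$, and $\operatorname{dist}(u,v_j)\le\|Y_t-u\|$. Hence
$$\sum_{v\in V_j}\big(1+4^j\operatorname{dist}(u,v)^2\big)Q_v\le5W.$$
By Cauchy–Schwarz and (4),
$$\sum_{v\in V_j}\sqrt{Q_v/w_j}\lesssim\sqrt{2^{j(d_1-3)}W/\varepsilon}\le\sqrt{\varepsilon^{2-d_1}W}.$$

Adding (5) and (6) cancels $B$. Since $J=O(\log T)$,
$$\Phi\le2\varepsilon K+\tfrac\beta2W+C\log^2T\Big(\varepsilon^{2-d_1}/\beta+\sqrt{\varepsilon^{2-d_1}W}\Big).$$
The inequality of arithmetic and geometric means completes the proof. ∎

**Theorem 5.3.** *On every sequence with defect at most $K$ at modulus $\lambda\in(0,1]$, Algorithm 1 guarantees*
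$$R_T\le(J+3)\,\varepsilon K+O_d\big(\varepsilon^{1-d_1}\lambda^{-1}\log^4T\big).$$

*Proof.* Consider mode $j\ge1$. Both endpoints of the sampled segment are conditional expectations of $Y_t$. By Jensen's inequality, the expectation of $c_t(x_t)$ is at most that of $c_t(Y_t)$. Both $x_t$ and $Y_t$ lie in $v_{j-1}$, so $h_t(x_t)\le h_t(Y_t)+2^{1-j}\chi_t$. Relative to playing $Y_t$, this mode therefore costs at most $w_j2^{1-j}K=\varepsilon K/2$ in total.

In mode $0$, apply (2) at $x=x_t$ with $y=Y_t$ and with $y=u$, and average. Since $Y_t+u-2x_t=u-z$, the parallelogram law gives
$$f_t(x_t)-f_t(u)\le\frac{f_t(Y_t)-f_t(u)}2-\frac\lambda8\|Y_t-u\|^2+2\chi_t+\Big[\frac12\langle g_t,z-u\rangle-\frac\lambda8\|z-u\|^2\Big].$$
By (1), the brackets sum over the rounds of mode $0$ to at most $(1+\log T)/(2\lambda)$.

Take $u$ to be the best comparator. Since $w_0\lambda/8=\beta$,
$$R_T\le\Big(1-\frac{w_0}2\Big)\Phi-\beta W+\frac{J+1}2\varepsilon K+\frac{1+\log T}{2\lambda}.$$
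The bound in Lemma 5.2 is nonnegative, so it also bounds $(1-w_0/2)\Phi$. Substituting it cancels $\beta W$. ∎

**Corollary 5.4.** *For every $\lambda\in[0,1]$, $V^{\rm grad}=O_d((R_0+\Lambda(d_1))\log^4T)$.*

*Proof.* Take $\lambda'$ and $K$ from Lemma 3.4. Let $\varepsilon$ be the largest power of two not exceeding $\min\{1/2,(\lambda'K)^{-1/d_1}\}$. Theorem 5.3 gives
$$R_T\lesssim\big(1/\lambda'+K^{1-1/d_1}\lambda'^{-1/d_1}\big)\log^4T,$$
and Lemma 3.4 finishes the proof. ∎

With this tuning, the tree has $O_d(T)$ nodes. Each round requires one convex program of that size, together with projections onto cells and onto $\mathcal X$.

## 6 Regret Upper Bounds Given Additional Information

The bounds in this section are nonconstructive. We use the following form of the minimax theorem [Fan, 1953]. If $\{r_\omega\}$ is a family of continuous affine functions on a compact convex set, then
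$$\min_s\sup_\omega r_\omega(s)=\sup_\nu\min_s\mathbb E_{\omega\sim\nu}r_\omega(s),$$
where $\nu$ ranges over finitely supported distributions.

### 6.1 Class Labels

In a *Bayesian problem*, the instance is drawn from a known finitely supported prior. It includes bits $b_t$ with $\sum_tb_t\le k$, such that $f_t\in\mathcal F_\lambda$ whenever $b_t=0$. After playing $x_t$, the learner sees $b_t$ and a fresh random vector $o_t\in\{\pm1\}^d$. The law of $o_t$ is determined by the instance and $x_t$, and has mean $\nabla f_t(x_t)$.

**Lemma 6.1.** *If every Bayesian problem with modulus $\lambda/2$ admits expected regret at most $B\ge0$, then $V^{\rm lab}\le B+2$.*

The proof is in Appendix A.3.

Fix a Bayesian problem. Let $U$ be the best comparator rounded to a $1/T$-net of $\mathcal X$, so its entropy is at most $d\log(3T)$. Condition on the history before a round, drop the index $t$, and put
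$$p=\max\{\mathbb Eb,1/T\},\qquad\varrho=p/(p+\lambda).$$

**Lemma 6.2.** *Let $\varepsilon=2^{-J}$ with $J\ge1$. The learner can draw $x$ so that, with $I$ the mutual information between $U$ and $(x,b,o)$,*
$$\mathbb E[f(x)-f(U)]\lesssim J\Big(p\varepsilon+\sqrt{\varepsilon^{2-d_1}pI}+\varrho\sqrt{\varepsilon^{2-d_2}I}\Big)+I+\min\Big\{\sqrt{\frac I\varepsilon},\frac I{\varepsilon\lambda}\Big\}.$$

*Proof.* Fix $x_0\in\mathcal X$ and let $q(x)=\frac\lambda2\|x-x_0\|^2$. Define
$$c_u=\mathbb E[(1-b)f+bq\mid U=u],\qquad h_u=\mathbb E[b(f-q)\mid U=u],\qquad p_u=\mathbb E[b\mid U=u].$$
Let $c$ and $h$ be the averages of $c_U$ and $h_U$, and let $\bar f=c+h$. The functions $c_u$ and $c$ are $\lambda$-strongly convex. The function $h_u$ is $2p_u$-Lipschitz, and $h$ is $2p$-Lipschitz.

*Step 1: what an observation detects.* Let $Q_{u,x}$ and $Q_x$ be the laws of $(b,o)$ at $x$, with and without conditioning on $U=u$. Put $H_u(x)=\|\sqrt{Q_{u,x}}-\sqrt{Q_x}\|_2$. Then $\mathbb EH_U(x)^2\le I$.

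The quantity $\eta_u=(\sqrt{p_u}-\sqrt{\mathbb Eb})^2$ is at most $H_u(x)^2$ for every $x$. Thus $\mathbb E\eta_U\le I$. Also, $p_u\le2p+2\eta_u$.

By Cauchy–Schwarz, the means of a statistic $F$ under the two laws differ by at most $H_u(x)\,(2\mathbb E_{Q_{u,x}}F^2+2\mathbb E_{Q_x}F^2)^{1/2}$. This gives
$$\|\nabla c_u(x)-\nabla c(x)\|\lesssim H_u(x),\qquad\|\nabla h_u(x)-\nabla h(x)\|\lesssim\sqrt p\,H_u(x)+\eta_u.\tag{7}$$
For the second bound, use Cauchy–Schwarz when $\eta_u\le p$, and use the Lipschitz constants otherwise.

*Step 2: a grid adapted to $c$.* For $a\in\mathbb R^d$, let $P(a)$ minimize $c(x)+\frac p2\|x-a\|^2$ over $\mathcal X$. Put $S(a)=a-P(a)$. The optimality condition is
$$\langle\nabla c(P(a)),x-P(a)\rangle\ge p\langle S(a),x-P(a)\rangle\qquad(x\in\mathcal X).\tag{8}$$
Adding two instances of (8) gives
$$p\langle S(a)-S(a'),P(a)-P(a')\rangle\ge\lambda\|P(a)-P(a')\|^2.$$
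Hence $P$ is $\varrho$-Lipschitz and $S$ is $1$-Lipschitz.

For each $u$, let $y=y_u$ minimize $c(y)+6p\|y-u\|$ over $\mathcal X$, and put $r=\|u-y\|$. Its optimality condition provides a vector $s$ with $\|s\|\le6$ and $\langle s,u-y\rangle=6r$, such that $a=y+s$ satisfies $P(a)=y$.

Set $a_0=x_0$. For $j\ge1$, let $a_j$ be a point of $(2^{-j}/\sqrt d)\mathbb Z^d$ nearest to $a$. Put $z_j=P(a_j)$. Then $z_0$ does not depend on $u$, and $\|z_0-y\|\le7\varrho$. For $j\ge1$,
$$\|z_j-y\|\le\varrho2^{-j},\qquad\|S(a_j)-s\|\le2^{-j}.$$
As $u$ varies, the pair $(a_{j-1},a_j)$ takes $O_d(2^{jd})$ values. Let $\nu_{u,j}$ be the equal mixture of the point mass at $z_j$ and the uniform law on $[z_{j-1},z_j]$. Put $H_{u,j}=\int H_u\,d\nu_{u,j}$.

*Step 3: the action.* Draw an independent copy $U'$ of $U$, and use the weights $w_j$ of Algorithm 1.

- With probability $w_j$, for $1\le j\le J$, draw $x$ from $\nu_{U',j}$.
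- With probability $w_0$, draw $x$ uniformly from the $O_d(1)$ possible values of $z_1$.
- Otherwise, play $y_{U'}$.

Since $\|S(a_j)\|\le7$, condition (8) gives $c(z_j)\le c(x)+7p\|x-z_j\|$ for every $x\in\mathcal X$. By convexity of $c$ and the Lipschitz bound on $h$, we have $\bar f\le\bar f(y_u)+Cp2^{-j}$ on the support of $\nu_{u,j}$. Likewise, $\bar f\le\bar f(y_u)+9p$ at every possible value of $z_1$. Hence
$$\mathbb Ef(x)\le\mathbb E\bar f(y_U)+CJp\varepsilon.\tag{9}$$

*Step 4: the clean part.* Apply (8) at $a$ and at $a_j$. For $j\ge1$,
$$\begin{aligned}
c(z_j)+\langle\nabla c(z_j),u-z_j\rangle&\ge c(y)+p\langle s,u-y\rangle+p\langle S(a_j)-s,u-z_j\rangle\\
&\ge c(y)+5pr-p\varrho4^{-j}.
\end{aligned}$$
Let $i\ge1$ be the least integer with $4^{-i}\le\max\{r/\varrho,\varepsilon\}$. Then $i\le\lceil J/2\rceil$. At $j=i$, the last expression is at least $c(y)+4pr-p\varepsilon$.

Bound $c_u(u)$ from below by strong convexity at $z_i$, and replace $\nabla c_u(z_i)$ by $\nabla c(z_i)$. By (7), the net error is at most
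$$C\|u-z_i\|H_u(z_i)-\tfrac\lambda2\|u-z_i\|^2.$$
If $i>1$, minimality of $i$ gives $\|u-z_i\|\le2\varrho2^{-i}$, so the error is $O_d(\varrho2^{-i}H_{u,i})$. If $i=1$, it is $O_d(E_u)$, where $E_u=\min\{H_u(z_1),H_u(z_1)^2/\lambda\}$. Integrating (7) along $z_0,\dots,z_i$ now yields
$$c_u(u)-c_u(z_0)\ge c(y)-c(z_0)+4pr-C\Big(p\varepsilon+E_u+\varrho\sum_{j=1}^{\lceil J/2\rceil}2^{-j}H_{u,j}\Big).\tag{10}$$

*Step 5: the contaminated part.* We have $h_u(u)\ge h_u(z_J)-2p_u(r+\varepsilon)$ and $h(z_J)\ge h(y)-2p\varepsilon$. Use $p_u\le2p+2\eta_u$, and integrate (7) along $z_0,\dots,z_J$:
$$h_u(u)-h_u(z_0)\ge h(y)-h(z_0)-4pr-C\Big(p\varepsilon+\eta_u+\sqrt p\sum_{j=1}^J2^{-j}H_{u,j}\Big).\tag{11}$$

*Step 6: averaging.* Add (10) and (11), which cancels $4pr$. Average over $u$, which cancels the terms at $z_0$. Together with (9), this bounds $\mathbb E[f(x)-f(U)]$ by $CJp\varepsilon$ plus the expected error terms.

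Let $\alpha_j(u)$ be the probability that $U'$ has the same pair $(a_{j-1},a_j)$ as $u$. Then
$$I\ge w_j\,\mathbb E[\alpha_j(U)H_{U,j}^2],\qquad\mathbb E[1/\alpha_j(U)]\lesssim2^{jd}.$$
By Cauchy–Schwarz,
$$2^{-j}\,\mathbb EH_{U,j}\lesssim\sqrt{2^{j(d-3)}I/\varepsilon}.$$
This is $O_d(\sqrt{\varepsilon^{2-d_1}I})$ for $j\le J$, and $O_d(\sqrt{\varepsilon^{2-d_2}I})$ for $j\le\lceil J/2\rceil$.

Finally, every possible $z_1$ is played with probability $\Omega_d(\varepsilon)$. Thus $\mathbb EH_U(z_1)^2\lesssim I/\varepsilon$, which gives the last term of the lemma. ∎

**Theorem 6.3.** $V^{\rm lab}=O_d\big((R_0+k^{1-1/d_1}+\Lambda(d_2))\log^2T\big)$.

*Proof.* We use Lemma 6.1, noting that halving $\lambda$ changes the claimed bound only by a constant. Apply Lemma 6.2 in every round. By the chain rule, $\sum_t\mathbb EI_t\le d\log(3T)$. Also, $\sum_t\mathbb Ep_t\le2k$. Since $\varrho_t^2\le\min\{1,p_t/\lambda\}$, we have $\sum_t\mathbb E\varrho_t^2\le2n$.

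For $J=O(\log T)$, Cauchy–Schwarz bounds the regret by $O_d(\log^2T)$ times
$$1+k\varepsilon+\sqrt{\varepsilon^{2-d_1}k}+\sqrt{\varepsilon^{2-d_2}n}+\min\{\sqrt{T/\varepsilon},\,1/(\varepsilon\lambda)\}.$$
If $n\ge k^2$, take $\varepsilon=1/2$. Every term is then $O_d(R_0)$.

Otherwise, take $\varepsilon$ within a factor two of $\max\{k^{-1/d_1},(n/k^2)^{1/d_2}\}$. The first four terms are $O_d(k\varepsilon)$. The last is at most $\sqrt{n/\varepsilon}$ if $n=T$, and at most $n/(k\varepsilon)$ if $n=k/\lambda$. Both are $O_d(k\varepsilon)$ because $d_2\ge3$. ∎

### 6.2 Full Information

**Theorem 6.4.** *With an absolute implied constant,*
$$V^{\rm full}=O\big((R_0+\sqrt n+\min\{k,\sqrt{dk}\})\log T\big).$$

*Proof.* A strategy assigns a distribution on $\mathcal X$ to every history of losses. Strategies form a compact convex set in the product of the weak topologies. Regret on a fixed sequence is affine and continuous, so it suffices to consider finitely supported priors.

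Take $\lambda'$, $K$ and $\chi_t$ from Lemma 3.4. Play a minimizer $x_t$ of $\mathbb E_tf_t$, and define
$$e_t=\nabla f_t(x_t)-\mathbb E_t\nabla f_t(x_t),\qquad Z_t(u)=f_t(u)-f_t(x_t)-\langle e_t,u-x_t\rangle.$$
The function $Z_t$ is $3$-Lipschitz, with $|Z_t|\le3$ and $\mathbb E_tZ_t(u)\ge0$. First-order optimality and (2) give $Z_t(u)\ge\frac{\lambda'}2\|u-x_t\|^2-2\chi_t$.

For $\varepsilon\in(0,1]$, put $q_t(u)=\langle e_t,u-x_t\rangle+\frac{\varepsilon\lambda'}2\|u-x_t\|^2$. Then
$$f_t(x_t)-f_t(u)\le-q_t(u)+2\varepsilon\chi_t-(1-\varepsilon)Z_t(u).$$
By (1), gradient descent on $q_t$ with steps $1/(\varepsilon\lambda't)$ has regret $O(\log T/(\varepsilon\lambda'))$. Its iterates $z_t$ are determined by the past, so $\mathbb Eq_t(z_t)\ge0$. Therefore
$$\mathbb E\sup_u\Big(-\sum_tq_t(u)\Big)=O\Big(\frac{\log T}{\varepsilon\lambda'}\Big).$$

Next, $Z_t^2\le3|Z_t|\le3Z_t+12\chi_t$. For $0<\eta\le1/3$, this implies
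$$\mathbb E_te^{-\eta Z_t(u)}\le1-\eta\mathbb E_tZ_t(u)+\eta^2\mathbb E_tZ_t(u)^2\le e^{12\eta^2\mathbb E_t\chi_t}.$$
Sum the resulting exponential supermartingales over a $1/T$-net and apply Jensen's inequality:
$$\mathbb E\sup_u\Big(-\sum_tZ_t(u)\Big)_+\le\frac{\log(1+(3T)^d)}\eta+12\eta K+3.$$
The left side is also at most $2K$, so it is $O(\min\{K,\sqrt{dK\log T}\})$. Choose $\varepsilon=\min\{1,(\lambda'K)^{-1/2}\}$ and apply Lemma 3.4 with $s=2$. ∎

Proposition 4.1, Theorem 4.3, Corollary 5.4 and Theorems 6.3 and 6.4 together prove Theorem 3.3.

## 7 Conclusion

We determined, up to logarithmic factors in fixed dimension, the minimax regret of convex and strongly convex losses under non-convex contamination. The two kinds of rounds interact. Contamination cancels the curvature of the clean losses, and the clean losses supply noise that hides the best action.

Several questions remain. Our tuning uses $k$ and $\lambda$, and the strategies of Section 6 are not explicit. The lower bounds extend to exp-concave clean losses, because a $1$-Lipschitz $\lambda$-strongly convex function is $\lambda$-exp-concave. We have not proved matching upper bounds for that class.

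## A Missing Proofs

### A.1 Proof of Lemma 3.4

Let $q(x)=\frac12\|x-x_0\|^2$ with $x_0\in\mathcal X$. In a clean round, take $c_t=f_t+(\lambda'-\lambda)q$ and $\chi_t=\lambda'-\lambda$. In any other round, take $c_t=\lambda'q$ and $\chi_t=2$. This gives the stated defect.

The inequality $1/\lambda'\le R_0$ is immediate. The other two follow by substitution in three cases.

- If $\lambda'=\lambda$, then $K=2k$ and $n=k/\lambda$.
- If $\lambda'=k/T$, then $K\le3k$ and $n=T$.
- If $\lambda'=T^{-1/2}$, then $K\le3\sqrt T$ and $R_0=\sqrt T$. ∎

### A.2 Proof of Lemma 5.1

For $v\in V_j$, we have $|\zeta_t(v)|\le8\cdot4^{-j}/\varepsilon$. For a leaf, $s_t(v)\le\varepsilon=4^{-J}/\varepsilon$. Hence $|\xi_t(v)|\le a_t(v)/2$.

Let $F_t$ be the objective in step 1 of Algorithm 1, and let $D_t$ be its Bregman divergence. Its barrier term is nonnegative and nondecreasing in $t$. By optimality of $\pi_t$,
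$$F_{t+1}(\pi_{t+1})\ge F_t(\pi_t)+D_t(\pi_{t+1},\pi_t)+\langle\ell_t,\pi_{t+1}\rangle.$$
Sum over $t$, and use $F_1\ge0$ and $F_{T+1}(\pi_{T+1})\le F_{T+1}(\pi)$. The left side of the lemma is then at most
$$\sum_va_{T+1}(v)\log\frac1{\pi(v)}+\sum_t\big[\langle\ell_t,\pi_t-\pi_{t+1}\rangle-D_t(\pi_{t+1},\pi_t)\big].$$

Fix $t$ and $v$, and write $r=\pi_{t+1}(v)/\pi_t(v)$, $a=a_t(v)$ and $\xi=\xi_t(v)$. The contribution of $v$ to the bracket is
$$\xi(1-r)-a(r-1-\log r)\le\xi-a\log(1+\xi/a)\le\xi^2/a\le3\big(a_{t+1}(v)-a_t(v)\big).$$
The first inequality maximizes over $r>0$, and the other two use $|\xi|\le a/2$. Summing proves the lemma. ∎

### A.3 Proof of Lemma 6.1

Let $\zeta=1/T$, and let $Z$ be uniform on $\mathcal X$. To implement an action $x$, play $(1-\zeta)x+\zeta Z$ with a fresh $Z$. Round the observed gradient without bias to $\{\pm1\}^d$. The result has mean $\nabla\tilde f_t(x)$, where
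$$\tilde f_t(x)=(1-\zeta)^{-1}\,\mathbb Ef_t((1-\zeta)x+\zeta Z).$$
This function is continuously differentiable and $1$-Lipschitz. It is $\lambda/2$-strongly convex in clean rounds. Regret at most $B+1$ on the functions $\tilde f_t$ implies regret at most $B+2$ on the functions $f_t$.

The law of $(1-\zeta)x+\zeta Z$ is uniformly continuous in $x$ in total variation. We can therefore fix a finite net of $\mathcal X$, independent of the losses, such that rounding a strategy's actions to the net changes its regret by at most $1$. To see this, couple the two runs so that their observations agree in all $T$ rounds with probability arbitrarily close to one.

After rounding, both actions and observations range over finite sets. Every rounded strategy is thus a mixture of finitely many deterministic strategies. By assumption, each finitely supported prior admits such a mixture with expected regret at most $B+1$ on the functions $\tilde f_t$. The minimax theorem gives one mixture with this bound for every sequence. ∎
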